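\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cS}{\mathcal S}

\title{The Moments of Cross-Validated Ridge Estimators\\ for Linear Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which moments exist for ridge instrumental variables (IV) estimators tuned by sample splitting. With $m$ instruments and $k$ regressors, two-stage least squares (2SLS) has moments of order below $m-k+1$. Cross-validating the penalty and then refitting on the full sample leaves this threshold unchanged, whatever the number and arrangement of the splits. There is one exception: a single regressor with exactly balanced two-fold splits, where $d$ linearly independent splits give the threshold $m+\min\{d,(m+1)/2\}$. With one regressor and one instrument, therefore, every scheme has infinite mean squared error. In contrast, the ridge path estimator of Sengupta and Sowell, which does not refit, has threshold $2m-k+1$. Under normal errors it has lower mean squared error than 2SLS at every parameter value if and only if $2\le m\le k+1$. A full-sample variant attains the minimax rate at every instrument strength and is efficient when the instruments are strong.
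\end{abstract}

\section{Introduction}

This paper gives a finite sample theory of the moments of ridge IV estimators with an empirically selected tuning parameter. The purpose of such estimators is to reduce mean squared error (MSE). The 2SLS estimator has infinite MSE unless there are at least two overidentifying restrictions (Mariano, 1972; Kinal, 1980), and any fixed positive ridge penalty removes that problem. In practice the penalty is chosen from the data, and it may be close to zero in the very samples that need it. The question is whether a tuned penalty still regularizes.

The closest work is Sengupta and Sowell (2019). Their ridge path estimator uses a training sample to trace a path from 2SLS to a prior, and a test sample to pick a point on that path. They derive its limit distribution under strong instruments and find large simulated MSE gains in low precision designs. They leave weak instruments and $K$-fold cross-validation open. Rajkumar (2019) studies ridge IV with a deterministic penalty and leaves the tuning open. D{\ae}hlen, Hjort and Hob{\ae}k Haff (2026) give a general asymptotic analysis of tuned estimators. Limit distributions do not determine MSE, as 2SLS itself shows. Cross-validation of a held-out moment objective is also used for penalized GMM, for example by Bakhitov (2026), who leaves its theoretical guarantees to future work.

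The existence of moments is a standard ground for choosing among IV estimators (Hahn, Hausman and Kuersteiner, 2004). LIML and jackknife IV have no mean (see Davidson and MacKinnon, 2007). Moments are restored by the modification of Fuller (1977), discussed by Chao et al.\ (2012), and by regularizing the first stage of LIML (Carrasco and Tchuente, 2015). Andrews and Mikusheva (2026) dominate 2SLS, given a known covariance matrix, by stabilizing it where the first stage is near zero. In these results the amount of stabilization is set by the analyst. To our knowledge, the moments of IV estimators tuned by validation have not been determined.

The paper makes three contributions. First, it treats the usual practice of cross-validating and then refitting on the full sample. Theorem 2 shows that the resulting tails are as heavy as those of 2SLS. This holds for hold-out, $K$-fold, repeated and exhaustive splitting, and for the ridge, Lasso and convex bridge penalties. The only schemes that escape are balanced two-fold splits with one regressor. Theorem 3 gives their exact threshold for ridge, which can be a half-integer.

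Second, it shows that validating the estimate that is actually reported has a very different effect. By Theorem 1, the test sample of the ridge path estimator adds exactly $m$ moments. These three theorems do not require normality, homoskedasticity or any degree of identification.

Third, Theorem 4 gives risk bounds that are uniform in instrument strength. It determines when the ridge path estimator dominates 2SLS, and it provides a tuned ridge estimator with finite MSE for every $m\ge k$ and no loss of efficiency.

Section 2 defines the estimators. Section 3 determines their moments, Section 4 studies their risk and Section 5 concludes.

\section{Tuned Ridge Estimators for the Linear IV Model}

Let $Y$ be $n\times1$, $X$ be $n\times k$ and $Z$ be $n\times m$, with $m\ge k$ and
\[
Y=X\beta_0+\varepsilon,\qquad X=Z\Gamma_0+U .
\]
All probabilities are conditional on $Z$ and on the sample splits. Write $F=\{1,\dots,n\}$. For $A\subset F$, let $n_A=|A|$ and let $Z_A$ be $Z$ with the rows outside $A$ set to zero. Let $L_A\subset\mathbb R^n$ be the column space of $Z_A$ and $P_A$ the projection onto it. The IV objective function on $A$ and the path toward a prior $\beta^p$ are
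\[
q_A(b)=\frac{\|P_A(Y-Xb)\|^2}{2n_A},\qquad
b_A(\alpha)=\argmin_b\ \{q_A(b)+\alpha\,p(b-\beta^p)\},
\]
with $b_A(\infty)=\beta^p$. The penalty is $p(b)=\gamma^{-1}\sum_j|b_j|^\gamma$ with $\gamma\ge1$. Ridge is $\gamma=2$ and the Lasso is $\gamma=1$. The 2SLS estimator is $b_F(0)$. Below, $\hat\alpha$ is any measurable minimizer over $[0,\infty]$ of the stated criterion.

There are two ways to use test samples. A \emph{validated estimator} has one training set $T$ and test sets $V_1,\dots,V_J$, which may overlap $T$:
\begin{equation}\label{val}
\hat\beta=b_T(\hat\alpha),\qquad \hat\alpha\in\argmin_\alpha\sum_{j=1}^J q_{V_j}(b_T(\alpha)).
\end{equation}
The ridge path estimator $\hat\beta_{\rm RP}$ of Sengupta and Sowell (2019) has $\gamma=2$, $J=1$ and $V_1=T^c$. We also study the \emph{block estimator} $\hat\beta_K$. It has $\gamma=2$ and $T=F$, and its test sets partition $F$ into $K$ blocks of equal size.

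A \emph{refit estimator} starts from a \emph{scheme} $\cS$, which is any nonempty set of pairs $(T,V)$ of disjoint nonempty subsets of $F$:
\begin{equation}\label{refit}
\hat\beta_{\cS}=b_F(\hat\alpha),\qquad \hat\alpha\in\argmin_\alpha Q(\alpha),\qquad
Q(\alpha)=\sum_{(T,V)\in\cS}q_V(b_T(\alpha)).
\end{equation}
For $K$-fold cross-validation the pairs are $(V_j^c,V_j)$, $j=1,\dots,K$.

A scheme is \emph{mirrored} if $k=1$ and every $(T,V)\in\cS$ satisfies
\begin{equation}\label{mirror}
V=T^c,\qquad (V,T)\in\cS,\qquad n_TZ_T'Z_T=n_VZ_V'Z_V .
\end{equation}
Two-fold cross-validation with one regressor, possibly repeated, is mirrored when the instruments are discrete and each split halves every instrument group.

An estimator has \emph{tail index} $\kappa$ if, for $r>0$, $E\|\hat\beta\|^r$ is finite exactly when $r<\kappa$. Its MSE is then finite exactly when $\kappa>2$. We write $f\asymp g$ if $f/g$ is bounded above and away from zero. A tail probability $\asymp t^{-\kappa}$ as $t\to\infty$ gives tail index $\kappa$.

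\section{Tail Behavior}

The results of this section rest on two assumptions.

\begin{assumption}
(i) No row of $Z$ is zero, and $Z_A$ has rank $m$ for every training or test set $A$.
(ii) For a scheme with $k=1$, if $T$ is a training set and $A\notin\{T,T^c\}$ is a training or test set, then $L_A\not\subset L_T+L_{T^c}$.
\end{assumption}

Part (ii) follows from part (i) when $m=1$. It also holds when every set has more than $m$ observations and any $m$ rows of $Z$ are linearly independent, as with continuously distributed instruments.\footnote{The set $A$ splits $T$ or $T^c$; call that set $B$. Inclusion would give $Z_{A\cap B}=Z_BM$ for some matrix $M$. Take $m+1$ rows of $B$, some in $A$ and some not. They satisfy a linear relation with no zero coefficient. Multiplying it by $M$ gives a nontrivial relation among at most $m$ rows.}

\begin{assumption}
$(Y,X)$ has a Lebesgue density that is bounded away from zero on bounded sets and, for every $a>0$, is at most $C_a(1+\|(Y,X)\|)^{-a}$.
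\end{assumption}

This allows normal errors with any nonsingular pattern of heteroskedasticity and dependence, and many nonnormal errors. It places no restriction on $\Gamma_0$. The data have all moments, so any heavy tail is produced by the estimator.

The upper bounds use a small ball estimate for the smallest singular value. All proofs appear in the appendix.

\begin{lemma}
Let $P$ project onto a subspace of $\mathbb R^n$ of dimension $N\ge k$. Under Assumption 2,
$\Pr\{\|Y\|>t\,\smin(PX)\}\le Ct^{-(N-k+1)}$.
\end{lemma}

\begin{theorem}
Let $N=\dim(L_T+L_{V_1}+\dots+L_{V_J})$. Under Assumptions 1 and 2, for every $\gamma\ge1$ the validated estimator (\ref{val}) satisfies
\[
\Pr\{\|\hat\beta\|>t\}\asymp t^{-(N-k+1)} .
\]
In particular, $\hat\beta_{\rm RP}$ has tail index $2m-k+1$ and $\hat\beta_K$ has tail index $Km-k+1$.
\end{theorem}

A validated estimate can be very large only if the first stage is nearly singular, in a common direction, in the training sample and in every test sample. The case $K=1$ is 2SLS and recovers the classical threshold.

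It is natural to expect that more splits, followed by a refit, would do at least as well. The main result shows that the whole gain is lost.

\begin{theorem}
Let Assumptions 1 and 2 hold and let $\cS$ be any scheme that is not mirrored. For every $\gamma\ge1$,
\[
\Pr\{\|\hat\beta_{\cS}\|>t\}\asymp t^{-(m-k+1)}
\qquad\text{and}\qquad
\liminf_{t\to\infty}\ \Pr\{\hat\alpha=0\mid \|b_F(0)\|>t\}>0 .
\]
Suppose instead that $\gamma=2$ and $Q$ is minimized over a closed set with smallest element $\underline\alpha>0$. For all small $\underline\alpha$, the MSE is at least $c\,\underline\alpha^{-1/2}$ if $m=k$, and at least $c\log(1/\underline\alpha)$ if $m=k+1$. The constant $c>0$ does not depend on the set.
\end{theorem}

The mechanism is specific to IV. In least squares, the Gram matrices of the folds are positive semidefinite, so pooling cannot create a singularity. The matrices $Z_A'X$ can cancel. The full sample first stage can then be singular while every training sample is well behaved, and $Q$ never evaluates the fit that is reported. The second part of the theorem shows that a positive search grid gives no protection that is uniform in its lower end.

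In a mirrored scheme the criterion does detect the cancellation. If $Z'X=0$, the two halves of each split have opposite first stages, and this forces $Q'(0)\le0$. To state the result, let $\{T_\ell,T_\ell^c\}$, $\ell=1,\dots,R$, be the distinct splits. Let $s_\ell\in\{-1,1\}^n$ equal $1$ on $T_\ell$ and $-1$ on $T_\ell^c$.

\begin{theorem}
Let Assumptions 1 and 2 hold, let $\cS$ be mirrored and let $\gamma=2$. Suppose that $Z_A$ has rank $m$ for every cell $A$ of the partition generated by the splits, which is automatic if $m=1$. With $d={\rm rank}(s_1,\dots,s_R)$, the tail index of $\hat\beta_{\cS}$ is
\[
m+\min\Big\{d,\ \frac{m+1}{2}\Big\}.
\]
\end{theorem}

Each linearly independent split adds one moment until the index reaches $(3m+1)/2$. Further splits add nothing. For $m=1$ the ceiling is $2$. Hence, with one regressor and one instrument, the refit ridge estimator has infinite MSE under every scheme. Table 1 collects the results.

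\begin{table}[h]
\centering
\caption{Tail indices. The MSE is finite when the index exceeds 2.}
\begin{tabular}{lcccc}
\toprule
Estimator & Index & $m=k=1$ & $m=k=2$ & $m=3,\ k=2$\\
\midrule
2SLS & $m-k+1$ & 1 & 1 & 2\\
Refit, not mirrored & $m-k+1$ & 1 & 1 & 2\\
Refit, mirrored & $m+\min\{d,\frac{m+1}{2}\}$ & 2 & -- & --\\
Ridge path & $2m-k+1$ & 2 & 3 & 5\\
Block, $K=3$ & $3m-k+1$ & 3 & 5 & 8\\
\bottomrule
\end{tabular}
\end{table}

As with 2SLS, the constants in these tails can be very small when the instruments are strong. With weak instruments a larger sample need not help. Take iid normal errors, $K$ equal folds with $Z_V'Z_V=n_VI_m$, and $\Gamma_0$ proportional to $n^{-1/2}$ as in Staiger and Stock (1997). The $K$-fold refit estimator is then a fixed function of the statistics $Z_V'(Y,X)/\sqrt n$, whose joint distribution does not depend on $n$.

\section{Small Sample Properties}

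A finite MSE can still be large. This section bounds the risk of the two validated ridge estimators in the classical model.

\begin{assumption}
The rows of $(\varepsilon,U)$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite.
\end{assumption}

Assumption 3 implies Assumption 2. Let $\sigma_\varepsilon^2$ be the variance of $\varepsilon_i$, let $\Lambda=\Gamma_0'Z'Z\Gamma_0$, and let $\lambda\ge0$ be the smallest eigenvalue of $\Lambda$. For the ridge path estimator, choose $\omega$ with $\omega^{-1}Z_T'Z_T\preceq Z_{T^c}'Z_{T^c}\preceq\omega Z_T'Z_T$.

\begin{theorem}
Let Assumptions 1 and 3 hold.
\begin{enumerate}
\item Let $\hat\beta=\hat\beta_{\rm RP}$ and $N=2m$, or $\hat\beta=\hat\beta_K$ and $N=Km$. For $0<r<N-k+1$,
\[
E\|\hat\beta-\beta_0\|^r\le C\,\frac{(1+\|\beta_0-\beta^p\|)^r}{(1+\lambda)^{r/2}} .
\]
The constant depends only on $N$, $k$, $r$, bounds on the eigenvalues of $\Sigma$ and, for $\hat\beta_{\rm RP}$, on $\omega$.
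\item If $Km\ge k+2$, then as $\lambda\to\infty$,
\[
E\|\hat\beta_K-\beta_0\|^2=\sigma_\varepsilon^2\,{\rm tr}(\Lambda^{-1})\,\{1+O(\lambda^{-1/2})\},
\]
uniformly in $n$, $Z$, $\Gamma_0$ and bounded $\beta_0-\beta^p$.
\item $\hat\beta_{\rm RP}$ has smaller MSE than 2SLS at every $(\beta_0,\Gamma_0)$ if and only if $2\le m\le k+1$. If $m\ge k+2$, its MSE is strictly larger at some parameter values.
\end{enumerate}
\end{theorem}

The rate in part 1 is minimax. Fix the row covariance of $(Y-X\beta^p,X)$ at the identity and take $\beta_0=\beta^p\pm(1+\lambda)^{-1/2}v$, where $v$ is a unit eigenvector for $\lambda$. The Kullback--Leibler divergence between the two models is at most $2$. By Le Cam's two-point bound, every estimator has MSE at least $c/(1+\lambda)$ in one of them.

The condition in part 2 holds for every $m\ge k$ when $K=3$. The block estimator then has bounded MSE even with irrelevant instruments, and its exact MSE approaches the efficient variance with strong ones. It requires no estimate of $\Sigma$. Its criterion is the 2SLS objective with the instruments interacted with block indicators, so it builds on the familiar fact that added instruments add moments. We do not claim that it improves on Fuller's estimator.

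These results also bear on the simulations of Sengupta and Sowell (2019), which use $m=3$ and $k=2$. In that design 2SLS has infinite MSE at every sample size, so its simulated MSE estimates an infinite quantity. Given the instruments, the ridge path estimator has four finite moments. Refitting it on the full sample, or replacing the split by $K$-fold cross-validation with a refit, would make the MSE infinite again. With a fourth instrument, part 3 shows that its uniform advantage over 2SLS would disappear.

\section{Conclusion}

Whether a tuned penalty controls the tails of an IV estimator depends on whether the reported estimate is itself validated. Cross-validation followed by a refit has the tail index of 2SLS for every scheme outside the mirrored class. Within that class the ridge index never exceeds $(3m+1)/2$. Validation without a refit adds $m$ moments for each additional block of data. Applied to the full-sample path, it gives minimax-rate risk together with efficiency.

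Several questions remain open. The theorems do not cover included exogenous regressors, rules such as the one-standard-error rule that do not minimize the criterion, or mirrored schemes with penalties other than ridge. The dependence of the risk bounds on the number of instruments also deserves study.

\section*{References}
\begin{description}\itemsep0pt
\item Andrews, I., and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.
\item Bakhitov, E. (2026). Penalized GMM framework for inference on functionals of nonparametric instrumental variable estimators. arXiv:2603.29889.
\item Carrasco, M., and Tchuente, G. (2015). Regularized LIML for many instruments. \emph{Journal of Econometrics}, 186, 427--442.
\item Chao, J. C., Hausman, J. A., Newey, W. K., Swanson, N. R., and Woutersen, T. (2012). An expository note on the existence of moments of Fuller and HFUL estimators. \emph{Advances in Econometrics}, 29, 87--106.
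\item D{\ae}hlen, I., Hjort, N. L., and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.
\item Davidson, R., and MacKinnon, J. G. (2007). Moments of IV and JIVE estimators. \emph{Econometrics Journal}, 10, 541--553.
\item Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. \emph{Econometrica}, 45, 939--953.
\item Hahn, J., Hausman, J., and Kuersteiner, G. (2004). Estimation with weak instruments: Accuracy of higher-order bias and MSE approximations. \emph{Econometrics Journal}, 7, 272--306.
\item Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica}, 48, 241--249.
\item Mariano, R. S. (1972). The existence of moments of the ordinary least squares and two-stage least squares estimators. \emph{Econometrica}, 40, 643--652.
\item Rajkumar, K. (2019). Ridge regularization for mean squared error reduction in regression with weak instruments. arXiv:1904.08580.
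\item Rudelson, M., and Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Advances in Mathematics}, 218, 600--633.
\item Sengupta, N., and Sowell, F. (2019). The ridge path estimator for linear instrumental variables. arXiv:1908.09237.
\item Staiger, D., and Stock, J. H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica}, 65, 557--586.
\end{description}

\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

Replacing $Y$ by $Y-X\beta^p$, we take $\beta^p=0$. The positive constants $c$ and $C$ may change from line to line. Column $j$ of $X$ is $X_j$, and $e_j$ is the $j$th unit vector. Put
\[
H_A=X'P_AX/n_A,\qquad W_A=(n_AZ_A'Z_A)^{-1},\qquad\text{so that}\quad P_A/n_A=Z_AW_AZ_A' .
\]
Three elementary facts are used repeatedly.
\begin{itemize}
\item Under Assumption 2, a surjective linear image of the data has a bounded density that is bounded away from zero on bounded sets. Within a bounded set, probability is therefore comparable to volume.
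\item Finitely many polynomials, none identically zero on a linear space, are simultaneously nonzero at almost every point of it. We call such a point generic.
\item Where $H_A$ is nonsingular, which is almost everywhere, $b_A(\alpha)$ is jointly continuous in the data and $\alpha\in[0,\infty]$. This follows from strict convexity and, at $\alpha=\infty$, from $p(b_A(\alpha))\le q_A(0)/\alpha$.
\end{itemize}

\section{Proof of Lemma 1}

We use the standard reduction to distances (see Rudelson and Vershynin, 2008). Let $d_j$ be the distance from $PX_j$ to the span of the other columns of $PX$. Every unit vector has a coordinate of absolute value at least $k^{-1/2}$, so
\begin{equation}\label{dist}
\smin(PX)\ge k^{-1/2}\min_j d_j .
\end{equation}
The density is at most $Cw(Y)\prod_jw(X_j)$, where $w(x)=(1+\|x\|)^{-2n-1}$. Given the other columns, $d_j\le s$ forces the projection of $X_j$ onto a fixed subspace of dimension $N-k+1$ to have norm at most $s$. The integral of $w$ over that region is at most $Cs^{N-k+1}$. Put $s=\sqrt k\|Y\|/t$, integrate over $Y$ and the other columns, and sum over $j$. \qed

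\section{Proof of Theorem 1}

Let $P$ project onto $L=L_T+\sum_jL_{V_j}$. The objective functions depend on the data only through $(PY,PX)$.

\emph{Upper bound.} The definition of the path gives $q_T(\hat\beta)\le q_T(0)$. Comparison with $\alpha=\infty$ gives $\sum_jq_{V_j}(\hat\beta)\le\sum_jq_{V_j}(0)$. Hence $\|P_AX\hat\beta\|\le C\|Y\|$ for $A=T,V_1,\dots,V_J$. The sum of the seminorms $\|P_A\cdot\|$ is a norm on $L$, so $\|PX\hat\beta\|\le C\|Y\|$. Now apply Lemma 1.

\emph{Lower bound.} Regard $Y$ and the columns of $X$ as elements of $L$. Choose a generic $\bar X$, so that $P_T\bar X$ and $P_{V_1}\bar X$ have rank $k$. For data $(Y,\tilde X)$, let $\tilde q_A$ denote the objective functions and $\tilde b$ the minimizer of $\tilde q_T$. As $(Y,\tilde X)\to(\bar Xe_k,\bar X)$, both $\sum_j\tilde q_{V_j}(\tilde b)$ and $\tilde q_{V_1}(e_k)$ tend to zero. Since $P_{V_1}\bar X$ has rank $k$, there is a product of small balls around that point on which
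\begin{equation}\label{half}
\sum_j\tilde q_{V_j}(b)\le\sum_j\tilde q_{V_j}(\tilde b)\quad\Longrightarrow\quad e_k'b\ge\tfrac12 .
\end{equation}
For such $(Y,\tilde X)$, $0<\epsilon\le1$ and $u\in\mathbb R^{k-1}$ with $\|u\|\le1$, put
\[
X=\tilde XM,\qquad M=\begin{pmatrix}I_{k-1}&u\\0&\epsilon\end{pmatrix}.
\]
For the data $(Y,X)$ we have $q_A(b)=\tilde q_A(Mb)$ and $Mb_T(0)=\tilde b$. The value $\hat\alpha$ does at least as well as $\alpha=0$, so (\ref{half}) applies to $M\hat\beta$ and gives $e_k'\hat\beta\ge1/(2\epsilon)$.

Fix $Y$ and the first $k-1$ columns. The last column of $X$ ranges over the sum of a nondegenerate $(k-1)$-dimensional ellipsoid and an $N$-dimensional ball of radius $c\epsilon$. This set has volume at least $c\epsilon^{N-k+1}$. Hence $\Pr\{\|\hat\beta\|\ge1/(2\epsilon)\}\ge c\epsilon^{N-k+1}$.

Finally, disjoint sets have orthogonal spaces $L_A$, and $L_F\subset\sum_jL_{V_j}$ when the $V_j$ partition $F$. This gives $N=2m$ and $N=Km$ in the two special cases. \qed

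\section{Proof of Theorem 2}

Since $p(b_F(\alpha))\le p(b_F(0))$, we have $\|\hat\beta_{\cS}\|\le C\|b_F(0)\|\le C\|Y\|/\smin(P_FX)$. Lemma 1 gives the upper bound, both for $\hat\beta_{\cS}$ and for 2SLS.

For the lower bound we construct an open set of data on which $\hat\alpha=0$ and which contains a point where $P_FX$ is rank deficient. Call $X$ \emph{regular} if $H_A$ is nonsingular for every training set and for at least one test set. For regular $X$, define the $n\times k$ matrix
\[
G(X)=\sum_{(T,V)\in\cS}\Big[\frac{P_VX}{n_V}-\frac{P_TX}{n_T}H_T^{-1}H_V\Big]H_T^{-1}.
\]

\subsection*{Step 1. There is a regular $X$ with ${\rm rank}(P_FX)<k$ and $G(X)\ne0$}

If $A$ is a training or test set, then $A^c$ contains another such set. So $Z_A$ and $Z_{A^c}$ both have rank $m$.

\emph{Case $k\ge2$.} Fix $(T_0,V_0)\in\cS$ and consider the linear space
\[
\mathcal E=\{X:\ Z'X_1=0,\ Z_{T_0}'X_2=0\}.
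\]
Let $A$ be a training or test set. On $\mathcal E$ the vector $Z_A'X_1$ takes every value in $\mathbb R^m$, because it can be offset on $A^c$. The vectors $Z_A'X_j$ with $j\ge3$ are also unrestricted. If $A\ne T_0$, then $L_A\ne L_{T_0}$ because $Z$ has no zero row. The two spaces have the same dimension, so $Z_A'X_2$ can be made nonzero. It follows that at a generic $X^0\in\mathcal E$, the matrix $H_A$ is nonsingular for all $A\ne T_0$, and $P_{T_0}X^0$ has rank $k-1$.

Take a unit vector $v\in L_{T_0}$ orthogonal to the columns of $P_{T_0}X^0$, and let $X^h=X^0+hve_2'$. For small $h\ne0$ this matrix is regular, and the first column of $P_FX^h$ is zero. Moreover,
\[
v'P_{T_0}X^h=he_2',\qquad H_{T_0}^{-1}e_2=n_{T_0}h^{-2}e_2,\qquad P_Vv=0\ \text{ whenever }(T_0,V)\in\cS .
\]
The terms of $G$ with $T\ne T_0$ remain bounded as $h\to0$. Thus
\[
v'G(X^h)e_2=-n_{T_0}h^{-3}\sum_{V:(T_0,V)\in\cS}e_2'H_Ve_2+O(1).
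\]
The sum is positive and does not depend on $h$, so $G(X^h)\ne0$ for small $h$.

\emph{Case $k=1$.} Let $T_0$ be a training set, to be chosen below. By Assumption 1(ii), a generic $X^0\in(L_{T_0}+L_{T_0^c})^\perp$ has $H_A>0$ for every training or test set $A\notin\{T_0,T_0^c\}$. For $\xi\in\mathbb R^m\setminus\{0\}$, choose $v$ with $Z_{T_0}'v=\xi=-Z_{T_0^c}'v$ and let $X^h=X^0+hv$. Then $P_FX^h=0$, and $X^h$ is regular for small $h\ne0$. We have $H_{T_0}=h^2a$ and $H_{T_0^c}=h^2\bar a$, where
\[
a=\xi'W_{T_0}\xi,\qquad \bar a=\xi'W_{T_0^c}\xi .
\]
On the rows indexed by $T_0$, the vector $G(X^h)$ equals
\begin{equation}\label{rows}
-\frac{Z_{T_0}W_{T_0}\xi}{h^3a^2}\sum_{V:(T_0,V)\in\cS}H_V
\;+\;\frac1{h^2\bar a}\sum_{V:(T_0^c,V)\in\cS}\frac{P_VX^h}{n_V}\;+\;O(1).
\end{equation}
If some pair $(T,V)$ has $V\ne T^c$, take $T_0=T$. The first term of (\ref{rows}) is then of exact order $h^{-3}$ and the second is $O(h^{-2})$, so $G(X^h)\neq0$ for small $h$. Otherwise every pair has $V=T^c$, and (\ref{rows}) becomes
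\[
h^{-1}Z_{T_0}W_{T_0}\xi\,\Big(\frac{\iota}{\bar a}-\frac{\bar a}{a^2}\Big)+O(1),\qquad \iota=\mathbf 1\{(T_0^c,T_0)\in\cS\}.
\]
The scheme is not mirrored, so some $T_0$ has $\iota=0$ or $W_{T_0}\ne W_{T_0^c}$. In the second case choose $\xi$ with $a\ne\bar a$. In both cases the coefficient of $h^{-1}$ is nonzero.

\subsection*{Step 2. An open set on which the smallest penalty is selected}

Fix $\bar X$ from Step 1. Choose $\beta\in\{-1,1\}^k$ with $g=G(\bar X)\beta\ne0$. The penalty is smooth near $\beta$, and $\nabla p(\beta)=\beta$. Consider the perfectly fitting data $(\bar X\beta,\bar X)$. By the implicit function theorem, each $b_T(\alpha)$ is smooth in the data and $\alpha$ near this point and $\alpha=0$, with derivative
\[
\dot b_T(0)=-H_T^{-1}\nabla p(b_T(0)).
\]
At these data, $Q(0)=Q'(0)=0$ and
\[
Q''(0)=\sum_{(T,V)\in\cS}\beta'H_T^{-1}H_VH_T^{-1}\beta>0 .
\]
Also $Q(\alpha)>0$ on $(0,\infty]$, because $b_T(\alpha)\ne\beta$ there and some $H_V$ is nonsingular. By continuity, there are $0<\alpha_1<\alpha_0$ and a neighborhood of $(\bar X\beta,\bar X)$ on which
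\begin{equation}\label{convex}
Q''>0\ \text{ on }[0,\alpha_0],\qquad Q(\alpha_1)<\min_{\alpha\in[\alpha_0,\infty]}Q(\alpha).
\end{equation}
Now take $Y=\bar X\beta+sg$. Then $Y-\bar Xb_T(0)=s(g-\bar XH_T^{-1}\bar X'P_Tg/n_T)$, and so
\begin{align*}
Q'(0)&=\sum_{(T,V)\in\cS}(Y-\bar Xb_T(0))'\frac{P_V\bar X}{n_V}H_T^{-1}\nabla p(b_T(0))\\
&=s\,g'G(\bar X)\beta+O(s^2)=s\|g\|^2+O(s^2).
\end{align*}
Fix a small $s>0$. On a bounded open neighborhood $\mathcal U$ of $(\bar X\beta+sg,\bar X)$, both (\ref{convex}) and $Q'(0)>0$ hold. There $Q$ is strictly increasing on $[0,\alpha_0]$. Over any closed set with smallest element $\underline\alpha\le\alpha_1$, its unique minimizer is therefore $\underline\alpha$. In particular, the unrestricted minimizer on $\mathcal U$ is $\hat\alpha=0$.

\subsection*{Step 3. Large estimates inside $\mathcal U$}

Write $X_-$ for the first $k-1$ columns of $X$. Let $M$ project onto the orthogonal complement, within $L_F$, of the columns of $P_FX_-$. After a small perturbation and a reordering of the columns, $\mathcal U$ contains a point at which $P_FX_-$ has rank $k-1$, $MX_k=0$ and $MY\ne0$. Near this point $M$ is continuous and has rank $m-k+1$.

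Restrict $X_k$ to a small ball around its value at that point, and $(Y,X_-)$ to a much smaller one. Let $E_\epsilon\subset\mathcal U$ be the part of this set where
\[
\epsilon\le\|MX_k\|<2\epsilon,\qquad X_k'MY\ge\tfrac12\|MX_k\|\,\|MY\| .
\]
For small $\epsilon$, $\Pr(E_\epsilon)\ge c\epsilon^{m-k+1}$. On $E_\epsilon$, partitioned regression gives
\[
e_k'b_F(0)=X_k'MY/\|MX_k\|^2\ge c/\epsilon .
\]
Hence $\Pr\{\hat\alpha=0,\ \|b_F(0)\|>t\}\ge ct^{-(m-k+1)}$ for large $t$. Together with the upper bounds, this proves the first two claims.

For the last claim, $\det(X'P_FX)=\|MX_k\|^2\det(X_-'P_FX_-)$, so the smallest eigenvalue of $H_F$ is at least $c\epsilon^2$ on $E_\epsilon$. For ridge, $b_F(\alpha)=(H_F+\alpha I)^{-1}H_Fb_F(0)$. Thus $\|b_F(\underline\alpha)\|\ge c/\epsilon$ on $E_\epsilon$ whenever $\underline\alpha\le\epsilon^2$. For small $\epsilon$, this event contributes at least $c\epsilon^{m-k-1}$ to the MSE. The events with $\epsilon=2^j\underline\alpha^{1/2}$, $j\ge0$, are disjoint. Summing over those with $\epsilon$ below a fixed small constant gives the stated bounds. \qed

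\section{Proof of Theorem 3}

\subsection*{Step 1. Coordinates}

Replacing $Z$ by $Z(Z'Z)^{-1/2}$ changes neither the projections nor (\ref{mirror}), so assume $Z'Z=I_m$. Then (\ref{mirror}) gives $Z_T'Z_T=(n_{T^c}/n)I_m$. Hence $W_{T_\ell}=W_{T_\ell^c}=w_\ell I_m$ for scalars $w_\ell>0$. Taking traces, with $z_i'$ the $i$th row of $Z$, we obtain
\[
\sum_is_{\ell i}\,(\|z_i\|^2/m+1/n)=0\qquad\text{for every }\ell .
\]
So the vector of ones is not in the span of the $s_\ell$. Define
\[
x=\tfrac12Z'X,\quad y=\tfrac12Z'Y,\quad
\xi_\ell=\tfrac12(Z_{T_\ell}-Z_{T_\ell^c})'X,\quad
\eta_\ell=\tfrac12(Z_{T_\ell}-Z_{T_\ell^c})'Y .
\]
Label the splits so that $s_1,\dots,s_d$ is a basis of the span. Any split can be labeled first. By the rank condition on the cells, $(x,y,\xi_1,\eta_1,\dots,\xi_d,\eta_d)$ is a surjective linear image of the data. Each other $(\xi_\ell,\eta_\ell)$ is the same linear combination of the first $d$ pairs as $s_\ell$ is of $s_1,\dots,s_d$. The estimator is
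\begin{equation}\label{est}
\hat\beta_{\cS}=\frac{x'y}{\|x\|^2+n\hat\alpha/4}.
\end{equation}

For split $\ell$, suppressing the index where possible, put $\rho_\ell=\|\xi_\ell\|$ and
\[
h_\pm=\|\xi_\ell\pm x\|^2,\qquad
b_\pm=\frac{(\xi_\ell\pm x)'(\eta_\ell\pm y)}{h_\pm},\qquad \Delta_\ell=b_+-b_-,
\]
\[
\theta_\pm=\frac{\alpha/w_\ell}{h_\pm+\alpha/w_\ell},\qquad
g_\pm=\frac{h_+h_-}{(h_\pm+\alpha/w_\ell)^2}.
\]
The paths on the two halves are $(1-\theta_\pm)b_\pm$. After subtracting a term that does not depend on $\alpha$, we have $Q=\sum_\ell Q_\ell$ with
\begin{align}
Q_\ell(\alpha)&=\tfrac12w_\ell\{h_-(\theta_+b_+-\Delta_\ell)^2+h_+(\theta_-b_-+\Delta_\ell)^2\},\label{Ql}\\
Q_\ell'(\alpha)&=-g_+\Delta_\ell^2-(g_+-g_-)b_-\Delta_\ell+g_+\theta_+b_+^2+g_-\theta_-b_-^2 .\label{Dl}
\end{align}

Let $\mu=\|y\|+\max_\ell\|\eta_\ell\|$, and suppose $\rho_\ell\ge2\|x\|$. The derivative of $\xi\mapsto\xi/\|\xi\|^2$ has norm $\|\xi\|^{-2}$. It follows that
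\begin{equation}\label{e1}
h_\pm\asymp\rho_\ell^2,\qquad
b_\pm=\frac{\xi_\ell'\eta_\ell\pm\xi_\ell'y+O(\mu\|x\|)}{\rho_\ell^2},\qquad
\Delta_\ell=\frac{2\xi_\ell'y+O(\mu\|x\|)}{\rho_\ell^2},
\end{equation}
and in particular $|b_\pm|\le C\mu/\rho_\ell$. If also $\alpha\le w_\ell\rho_\ell^2$, then $h_+-h_-=4x'\xi_\ell$ gives
\begin{equation}\label{e2}
g_\pm\asymp1,\qquad |g_+-g_-|\le C\|x\|/\rho_\ell,\qquad \theta_\pm\asymp\alpha/\rho_\ell^2 .
\end{equation}

\subsection*{Step 2. Upper bound on the tail}

Suppose $|\hat\beta_{\cS}|>t$. Put $\epsilon=\|y\|/t$ and $\rho=\min_\ell\rho_\ell$. By (\ref{est}), $\|x\|\le\epsilon$ and $\hat\alpha\le C\epsilon^2$. We claim that
\begin{equation}\label{slab}
\frac{|\xi_\ell'y|}{\|y\|}\le\frac{C\mu}{t}\,\frac{\rho_\ell^2}{\rho^2}\qquad\text{for every }\ell .
\end{equation}
Let $C_0$ be a large constant. If $\rho\le C_0\epsilon$, the left side is at most $\rho_\ell\le\rho\,(\rho_\ell/\rho)^2$, and (\ref{slab}) follows from $\epsilon\le\mu/t$. If $\rho>C_0\epsilon$, then (\ref{e1}) and (\ref{e2}) apply at $\hat\alpha$. Bounding the cross term in (\ref{Dl}) by Young's inequality gives
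\[
Q_\ell'(\hat\alpha)\le-c\Delta_\ell^2+C\mu^2\epsilon^2/\rho^4 .
\]
A finite minimizer satisfies $Q'(\hat\alpha)\ge0$, so $|\Delta_\ell|\le C\mu\epsilon/\rho^2$ for every $\ell$. With (\ref{e1}) this proves (\ref{slab}).

Fix $\delta\in(0,1)$ and let $B=t^\delta$. The probability that $\mu$ or some $\rho_\ell$ exceeds $B$ decays faster than any power of $t$, so assume that none does. By a union bound we may suppose that $\rho=\rho_1\in(s/2,s]$, where $s\le2B$ is a power of two. Given $y$,
\begin{itemize}
\item $x$ lies in a set of volume at most $C(B/t)^m$;
\item by (\ref{slab}), $\xi_1$ lies in a set of volume at most $CB\min\{s^m,s^{m-1}/t\}$;
\item by (\ref{slab}), each of $\xi_2,\dots,\xi_d$ lies in a set of volume at most $CB^{m+2}\min\{1,1/(ts^2)\}$.
\end{itemize}
The density is bounded, and the remaining coordinates have norm at most $B$. The probability is therefore at most
\[
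CB^{C_1}t^{-m}\sum_s\min\{s^m,s^{m-1}/t\}\,\min\{1,1/(ts^2)\}^{d-1},
\]
where $C_1$ depends only on $m$ and $d$.

The terms with $s\le1/t$ sum to $O(t^{-m})$, and $m\ge(m+1)/2$. There are $O(\log t)$ other terms. Those with $s\le t^{-1/2}$ are at most $t^{-(m+1)/2}$. The rest equal $t^{-d}s^{m+1-2d}$, which is monotone in $s$. They are thus at most the larger of $t^{-(m+1)/2}$ and $(2B)^mt^{-d}$. Let $\kappa=m+\min\{d,(m+1)/2\}$. Since $\delta$ is arbitrary, all moments of order below $\kappa$ are finite.

\subsection*{Step 3. Lower bounds on the tail}

Both constructions below keep $\|y\|$ bounded away from zero and impose
\begin{equation}\label{cap}
\|x\|\le\epsilon,\qquad x'y\ge\epsilon\|y\|/2 .
\end{equation}
This confines $x$ to a set of volume $c\epsilon^m$. If in addition $\hat\alpha\le C\epsilon^2$, then (\ref{est}) gives $\hat\beta_{\cS}\ge c/\epsilon$.

\emph{(a) Probability $c\epsilon^{m+d}$, for $m\ge2$.} Start from a point with $x=0$, $y\ne0$, and $\xi_\ell=\eta_\ell$ nonzero and orthogonal to $y$ for every $\ell$. A generic choice of $\xi_1,\dots,\xi_d$ in $y^\perp$ provides one. At this point $b_\pm=1$ and $Q_\ell=w_\ell\rho_\ell^2\theta_+^2$. So $Q$ vanishes only at $0$, and $Q''(0)>0$.

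By continuity, there are $\alpha_0>0$ and a neighborhood of the point on which $Q''\ge c$ on $[0,\alpha_0]$ and $\hat\alpha<\alpha_0$. On that neighborhood $\hat\alpha\le|Q'(0)|/c$. Within it, impose (\ref{cap}) and $|\xi_\ell'y|\le\epsilon$ for $\ell\le d$. The resulting set has volume at least $c\epsilon^{m+d}$. By linearity and (\ref{e1}), $|\Delta_\ell|\le C\epsilon$ for all $\ell$. Then (\ref{Dl}) and (\ref{e2}) give $|Q'(0)|\le C\epsilon^2$, so $\hat\alpha\le C\epsilon^2$.

\emph{(b) Probability $c\epsilon^{m+(m+1)/2}$, for $m\ge1$.} No $s_\ell$ with $\ell\ge2$ is proportional to $s_1$. We can therefore confine $(\xi_2,\dots,\xi_d)$ to a small ball around a generic point, so that $\rho_\ell\asymp1$ for all $\ell\ge2$ whenever $\xi_1$ is small. For a small $\delta>0$, impose (\ref{cap}) together with
\[
\delta/2\le\|y\|\le\delta,\qquad \max_{\ell\le d}\|\eta_\ell\|\le2,\qquad \xi_1'\eta_1\ge\rho_1 ,
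\]
and
\[
\begin{cases}
\epsilon/\delta\le\rho_1\le2\epsilon/\delta&\text{if }m=1,\\
\sqrt\epsilon\le\rho_1\le2\sqrt\epsilon\ \text{ and }\ |\xi_1'y|\le\epsilon&\text{if }m\ge2 .
\end{cases}
\]
For fixed $\delta$ and small $\epsilon$, this set has volume at least $c\epsilon^{m+(m+1)/2}$, and on it $\|x\|\le\delta\rho_\ell$ for all $\ell$.

In this paragraph the constants do not depend on $\delta$. By (\ref{e1}), $\rho_\ell|\Delta_\ell|\le C\delta$ for all $\ell$, so $Q(0)\le C\delta^2$. For the first split, $\rho_1b_\pm\ge1-C\delta$. If $\alpha\ge w_1\rho_1^2$, then $\theta_+\ge c$ for that split, and (\ref{Ql}) gives $Q(\alpha)\ge Q_1(\alpha)\ge c$ when $\delta$ is small. Fix $\delta$ so small that this exceeds $C\delta^2$. Then $\hat\alpha<w_1\rho_1^2$.

For $m=1$ this already says $\hat\alpha\le C\epsilon^2$. For $m\ge2$, let $\alpha\le w_1\rho_1^2$. By (\ref{e1}) and (\ref{e2}), the first split satisfies
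\[
|\Delta_1|\le C\epsilon/\rho_1^2\le C,\qquad |(g_+-g_-)b_-|\le C\epsilon/\rho_1^2\le C,\qquad
g_+\theta_+b_+^2\ge c\alpha/\rho_1^4 .
\]
The other splits have $|Q_\ell'(\alpha)|\le C$. Hence $Q'(\alpha)\ge c\alpha/\epsilon^2-C$. Either $\hat\alpha=0$ or $Q'(\hat\alpha)=0$, so again $\hat\alpha\le C\epsilon^2$.

For $m\ge2$, parts (a) and (b) give $\Pr\{|\hat\beta_{\cS}|>t\}\ge ct^{-\kappa}$ for large $t$. For $m=1$ we have $\kappa=2$, and part (b) suffices. The moment of order $\kappa$ is therefore infinite. \qed

\section{Proof of Theorem 4}

Let $P$ be the projection of rank $N$ from Appendix B and let $\Pi=Z\Gamma_0$, so that $P\Pi=\Pi$. Using the operator norm for matrices, put
\[
\tilde\varepsilon=P\varepsilon,\qquad a=\|PU\|,\qquad S=\|\tilde\varepsilon\|+a\|\beta_0\|,\qquad \hat\delta=\hat\beta-\beta_0 .
\]
The distributions of $a$ and $\|\tilde\varepsilon\|$ depend only on $N$ and $\Sigma$, and have Gaussian tails.

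\subsection*{Part 1}

Let $D=P_TX$. The point on the path with $\alpha=a^2/n_T$ has error
\[
\delta^*=(D'D+a^2I)^{-1}(D'\tilde\varepsilon-a^2\beta_0).
\]
The singular value decomposition of $D$ gives $\|D\delta^*\|\le S$ and $a\|\delta^*\|\le S$. Hence $\|P_T\Pi\delta^*\|\le2S$. It follows that $\|\Pi\delta^*\|\le CS$, trivially if $T=F$ and otherwise from $P_T\Pi=Z_T\Gamma_0$ and the definition of $\omega$. So $\|PX\delta^*\|\le CS$.

The test criterion is proportional to $\|P_*(Y-Xb)\|^2$, where $P_*=P$ for $\hat\beta_K$ and $P_*=P_{T^c}$ for $\hat\beta_{\rm RP}$. Comparing $\hat\beta$ with $\beta_0+\delta^*$ gives $\|P_*X\hat\delta\|\le CS$.

For $\hat\beta_{\rm RP}$ we must also bound $\|P_TX\hat\delta\|$. If $\|\hat\beta\|>\|\beta_0\|$, the definition of the path gives $q_T(\hat\beta)\le q_T(\beta_0)$, so $\|P_TX\hat\delta\|\le2\|\tilde\varepsilon\|$. Otherwise $a\|\hat\delta\|\le2S$. Then $\|P_{T^c}\Pi\hat\delta\|$, $\|P_T\Pi\hat\delta\|$ and $\|P_TX\hat\delta\|$ are in turn bounded by $CS$. For both estimators, therefore,
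\begin{equation}\label{key}
\|\hat\delta\|\le CS/\smin(PX).
\end{equation}

Given the other columns, each column of $PX$ is spherical normal on the range of $P$, with variance at least the smallest eigenvalue of $\Sigma$. By (\ref{dist}), $\Pr\{\smin(PX)\le s\}\le Cs^{N-k+1}$ whatever the value of $\Pi$. So $1/\smin(PX)$ has uniformly bounded moments of each order below $N-k+1$. H\"older's inequality and (\ref{key}) prove part 1 for $\lambda\le1$.

For $\lambda>1$, let $\mathcal B=\{a\le\sqrt\lambda/2\}$. On $\mathcal B$ we have $\smin(PX)\ge\sqrt\lambda/2$, so $\|\hat\delta\|\le CS/\sqrt\lambda$. Also $\Pr(\mathcal B^c)\le Ce^{-c\lambda}$, and H\"older's inequality gives
\begin{equation}\label{off}
E[\|\hat\delta\|^r\mathbf 1_{\mathcal B^c}]\le C(1+\|\beta_0\|)^re^{-c\lambda}.
\end{equation}
This completes part 1.

\subsection*{Part 2}

Let $\zeta=\Lambda^{-1}\Pi'\varepsilon$, so that $E\|\zeta\|^2=\sigma_\varepsilon^2{\rm tr}(\Lambda^{-1})\ge\sigma_\varepsilon^2/\lambda$. The matrix $D_0=\Pi\Lambda^{-1/2}$ has orthonormal columns. For $P_\circ\in\{P,P_F\}$, let $D_\circ=P_\circ X\Lambda^{-1/2}$. On $\mathcal B$ we have $\|D_\circ-D_0\|\le a/\sqrt\lambda\le\frac12$, and hence
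\[
\|(D_\circ'D_\circ)^{-1}D_\circ'-D_0'\|\le Ca/\sqrt\lambda .
\]
So the minimizer $b_\circ$ of $\|P_\circ(Y-Xb)\|$ satisfies
\begin{equation}\label{close}
\|\Lambda^{1/2}(b_\circ-\beta_0-\zeta)\|\le Ca\|\tilde\varepsilon\|/\sqrt\lambda .
\end{equation}
In the norm $\|PX\cdot\|$, the estimate $\hat\beta_K$ is the point of the path closest to the minimizer for $P$. The path contains the minimizer for $P_F$. On $\mathcal B$ this norm is within a factor of two of $\|\Lambda^{1/2}\cdot\|$. Thus (\ref{close}) also holds for $\hat\beta_K$, and $\|\hat\delta-\zeta\|\le Ca\|\tilde\varepsilon\|/\lambda$ on $\mathcal B$.

Since $Km-k+1>2$, (\ref{off}) holds with $r=2$. The same bound holds for $\zeta$. Hence $E\|\hat\delta-\zeta\|^2=O(\lambda^{-2})$, and the triangle inequality in $L^2$ proves part 2.

\subsection*{Part 3}

By Theorem 1, the MSE of $\hat\beta_{\rm RP}$ is finite exactly when $2m-k\ge2$, that is, when $m\ge2$. The MSE of 2SLS is infinite exactly when $m\le k+1$. This settles every case with $m\le k+1$.

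Let $m\ge k+2$ and $V=T^c$. Fix $\beta_0\ne0$ and $\Gamma_1$ of rank $k$, and let $\Gamma_0=\nu\Gamma_1$ with $\nu\to\infty$. The limit derived next is a fixed-design form of Theorem 1 of Sengupta and Sowell (2019). For $A=T,V,F$, put
\[
\Lambda_A=\Gamma_1'Z_A'Z_A\Gamma_1,\qquad \zeta_A=\Lambda_A^{-1}\Gamma_1'Z_A'\varepsilon .
\]
With $\alpha=\nu s/n_T$,
\[
\nu(b_T(\alpha)-\beta_0)=\Big(\frac{X'P_TX}{\nu^2}+\frac s\nu I\Big)^{-1}\Big(\frac{X'P_T\varepsilon}{\nu}-s\beta_0\Big).
\]
For fixed errors, this converges to $\zeta_T-s\Lambda_T^{-1}\beta_0$ uniformly over bounded $s$. Its norm diverges if $s$ and $\nu$ both do. As a function of $\delta=\nu(b-\beta_0)$, the criterion $2n_Vq_V(b)$ is a quadratic whose coefficients converge to those of $(\delta-\zeta_V)'\Lambda_V(\delta-\zeta_V)$, up to an additive constant. Hence, almost surely,
\[
\nu(\hat\beta_{\rm RP}-\beta_0)\to\zeta_T-\hat s\Lambda_T^{-1}\beta_0 ,
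\]
where $\hat s\ge0$ minimizes the limiting quadratic along the ray. The value $\hat s$ is the positive part of a nonzero linear function of $\zeta_T-\zeta_V$, so it is zero with probability $\frac12$.

The normal vectors $\zeta_F$ and $\zeta_T-\zeta_V$ are uncorrelated and hence independent. Also $\zeta_T-\zeta_F=\Lambda_F^{-1}\Lambda_V(\zeta_T-\zeta_V)$. The limit is thus the mean-zero vector $\zeta_F$ plus an independent vector that is nonzero with positive probability. Fatou's lemma gives
\[
\liminf_{\nu\to\infty}\ \nu^2E\|\hat\beta_{\rm RP}-\beta_0\|^2>E\|\zeta_F\|^2 .
\]
By part 2 with $K=1$, the right side is the limit of $\nu^2$ times the MSE of 2SLS. So 2SLS has strictly smaller MSE for all large $\nu$. \qed

\end{document}
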